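# The Exact Bandwidth of Linear Convergence in Network Optimization With Sharp or Shared Minimizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note asks how much bandwidth a group of agents needs to minimize a sum of private convex costs at a prescribed asymptotic linear rate. The network is any fixed, known, strongly connected system of noiseless directed or broadcast channels, and local computation is unrestricted. For problems with sharp minima, including all solvable piecewise linear problems, the optimal convergence exponent is $\min_S c(S)/(r-\rho(S))$. Here $c(S)$ is the bandwidth entering a coalition $S$, $r$ is the codimension of the solution set, and $\rho(S)$ is the dimension of the coalition's subdifferential in the relative interior of that set. One randomized algorithm attains this exponent almost surely on every such problem, and deterministic algorithms attain any smaller prescribed exponent. No algorithm exceeds it on all nearby problems with the same $r$ and $\rho$. With normal cones in place of subdifferentials, the formula gives the worst-case optimum for smooth, metrically subregular problems whose costs share a minimizer. Without a shared minimizer, the optimal deterministic exponent for a fixed network and fixed conditioning is independent of the ambient dimension and of order $1/r$.**

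***Index Terms*—Data-rate theorem, distributed convex optimization, metric subregularity, network coding, sharp minima.**

## I. INTRODUCTION

In network optimization, each agent holds one term of an objective and learns about the others only through messages. When the messages have finite length, the speed of convergence is limited by the bandwidth. A designer therefore needs to know the least bandwidth that supports a given speed, and which features of the costs determine it.

Quantizers with shrinking ranges preserve linear convergence for consensus [2], strongly convex optimization [3], [4], and linear equations [5]. Chen, Liang, Li, and Cheng [1] replaced strong convexity by metric subregularity, which allows nonunique minimizers; other relaxed conditions are studied in [6]. The algorithm of [1] transmits $2n$ quantized coordinates per sample in dimension $n$. Its analysis bounds the bandwidth for the rate $\gamma^{-t}$ by $C_0\ln\gamma+C_1$, with constants that depend on the conditioning and the Laplacian spectrum. As its authors note, this is only a partial answer to the minimum bandwidth problem.

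Lower bounds for arbitrary protocols begin with Tsitsiklis and Luo [7]. Later work treats regression and linear programming in coordinator and blackboard models [8], [9], and nonconvex stochastic optimization over bandwidth-limited graphs [10]. These results leave constant or larger gaps. Even for computing a sum, the upper and lower bounds of [11] differ on a ring. None of them identifies the exact bandwidth of a problem without strong convexity.

We determine this bandwidth, on every strongly connected network, for two large classes of such problems. There are three contributions.

1) For convex costs with sharp minima, we find the optimal exponent, give one randomized algorithm that attains it without prior information about the costs, and prove a matching converse near every problem (Theorems 1 and 2). Smoothness, polyhedrality, and uniqueness of the minimizer are not required.

2) Under the assumptions of [1], we solve the minimum bandwidth problem when the costs share a minimizer, as in consistent equations and interpolating convex models (Theorem 3). The answer involves only cuts and dimensions. The subregularity modulus and the Lipschitz constants do not appear.

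3) Without a shared minimizer, we prove that smooth, metrically subregular problems of codimension $r$ in $\mathbb R^n$ have exactly the same optimal deterministic exponent as equally conditioned problems with a unique minimizer in $\mathbb R^r$ (Theorem 4). Here we determine the order in $r$, but not the constant.

All results concern asymptotic exponents. We do not bound transients or local computation.

Several ingredients are borrowed. The cut condition has the form of Slepian–Wolf coding [12], and our code uses random linear network coding [13], analyzed one vector at a time in the spirit of [14]. Counting bits against volume is standard in data-rate theorems for control [15], including those with several sensors [16]. The subspace parallel to a subdifferential and its relation to proximal steps come from $\mathcal{VU}$-theory [17], [18]. Restriction to a low-dimensional subspace appears in [19], and our parameter search is identification by enumeration [20]. The new step is to show that local proximal steps turn these optimization problems into a multicast of correlated measurements, with no loss of rate.

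Section II gives the model. Section III contains the algorithm and the theorems, Section IV evaluates the formula in examples, and Section V concludes.

*Notations:* Logarithms are binary and norms are Euclidean. We write $\operatorname{aff}$, $\operatorname{ri}$, and $\operatorname{dist}$ for affine hull, relative interior, and distance. The dimension of a convex set is that of its affine hull. The normal cone of $X$ at $x$ is $N_X(x)$. We set $\operatorname{prox}_{\tau g}(p)=\arg\min_y\{g(y)+\|y-p\|^2/(2\tau)\}$. Standard facts of convex analysis are taken from [21].

## II. PROBLEM FORMULATION

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, must solve

$$\min_{x\in\mathbb R^n}f(x),\qquad f=\sum_{i=1}^Nf_i,\tag{1}$$

where only agent $i$ knows $f_i$. We call $\mathbf f=(f_1,\dots,f_N)$ a problem.

*Assumption 1:* Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and the solution set $X^*$ of (1) is nonempty.

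Let $f^*$ be the optimal value and $U$ the subspace parallel to $\operatorname{aff}X^*$. Put $r=n-\dim U$.

Time is divided into slots of length $T$. The network is a finite set $\mathcal E$ of channels. Channel $e$ has one sender and a set of listeners, and it delivers the same $b_e\ge1$ bits to all its listeners in each slot. For a nonempty proper subset $S\subset\mathcal V$, called a *coalition*, define

$$c(S)=\sum\{b_e/T:\ e\text{ has its sender outside }S\text{ and a listener in }S\}.$$

The network is known to the agents and strongly connected, that is, $c_{\min}=\min_Sc(S)>0$. The model includes directed links as well as the local broadcasts of [1]. In the proofs we choose the time unit so that $T=1$. By repeated forwarding, one bit from every agent reaches all agents in $N^2$ slots; we call this *flooding*.

An *algorithm* lets each agent compute its transmissions and its estimate $x_i(t)$ as arbitrary functions of time, its own cost, and the bits received in completed slots. A randomized algorithm may also use coins, with the usual measurability requirements. The *exponent* $R(\mathcal A,\mathbf f)$ of an algorithm $\mathcal A$ is the supremum of all $R\ge0$ for which there are $x^*\in X^*$ and $C<\infty$ with

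$$\max_i\|x_i(t)-x^*\|\le C2^{-Rt}\qquad\text{for all }t\ge0.\tag{2}$$

It is zero if no such $R$ exists. Thus all agents must approach the same minimizer, and the rate $\gamma^{-t}$ corresponds to $R=\log\gamma$.

We use two alternative growth conditions.

*Assumption 2 (sharpness):* For some $\mu>0$ and all $x$, $f(x)\ge f^*+\mu\operatorname{dist}(x,\operatorname{aff}X^*)$.

This is implied by weak sharpness of the minima, which holds for every convex piecewise linear function that attains its minimum [22]. Examples are least absolute deviations, hinge losses, and linear programs in exact penalty form.

*Assumption 3 (metric subregularity):* Each $f_i$ has an $m$-Lipschitz gradient, and $\operatorname{dist}(x,X^*)\le\kappa\|\nabla f(x)\|$ on a neighborhood of $X^*$, for some $m,\kappa>0$.

Assumption 3 follows from the hypotheses of [1]. To see this, evaluate the primal-dual map $F$ of [1] at $z(x)=(\mathbf 1\otimes x,\,-L^+[\nabla f_i(x)]_i)$, where $L^+$ is the pseudoinverse of the stacked Laplacian. The point $z(x)$ is continuous in $x$, and $\|F(z(x))\|=\|\nabla f(x)\|/\sqrt N$. Its distance from $F^{-1}(0)$ is at least $\sqrt N\operatorname{dist}(x,X^*)$.

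For $x^*\in\operatorname{ri}X^*$, let $V_i$ be the subspace parallel to $\operatorname{aff}\partial f_i(x^*)$. Define

$$\rho(S)=\dim\sum_{i\in S}V_i,\qquad \delta(S)=r-\rho(S),\qquad E(\mathbf f)=\min_S\frac{c(S)}{\delta(S)},\tag{3}$$

where the minimum is over coalitions and $c(S)/0=\infty$. Equivalently, $\rho(S)$ is the dimension of the subdifferential of $\sum_{i\in S}f_i$ at $x^*$.

A *slice* is a set $\{x:x_J=v\}$ with $J\subseteq\{1,\dots,n\}$ and $v\in\mathbb Q^J$. It is *admissible* if $x\mapsto x_J$ maps $U$ bijectively onto $\mathbb R^J$ and the slice contains a point $x^*\in\operatorname{ri}X^*$. We identify an admissible slice with $\mathbb R^r$ through its free coordinates. The following lemma is proved in Appendix A.

*Lemma 1:* Under Assumptions 1 and 2, the sets $\partial f_i(x^*)$ do not depend on $x^*\in\operatorname{ri}X^*$, and $\sum_iV_i=U^\perp$. Admissible slices exist. Restricting the costs to any admissible slice leaves every $\rho(S)$ unchanged, and the restricted subspaces $V_i$ sum to $\mathbb R^r$.

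## III. MAIN RESULT

Section III-A describes one stage of the algorithm, and Section III-B shows how to find its parameters. Section III-C proves convergence. Section III-D proves the converse and treats smooth costs.

### A. Algorithm Design

The agents work on a slice, identified with $\mathbb R^r$, $r\ge1$. We keep the symbols $f_i$, $V_i$, and $x^*$ for the restricted objects. Each agent holds a center $x$ and a radius $\varepsilon$. The intended invariant is that the centers coincide and $\|x-x^*\|\le\varepsilon$.

*1) Measurement Step:* Using a positive integer $a$ and a fixed dual vector $\lambda_i\in\mathbb Q^r$, agent $i$ computes

$$p_i=\frac{x-\operatorname{prox}_{a\varepsilon f_i}(x+a\varepsilon\lambda_i)}{\varepsilon},\qquad y_i=\lfloor2^hp_i\rfloor\in\mathbb Z^r.\tag{4}$$

Here $h$ is a positive integer and rounding is coordinatewise. The dual vectors are not updated during the iteration.

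*2) Coded Communication Step:* This step uses a prime $q$, positive integers $\ell,K,D$, and a nonempty finite ordered set $\mathcal Y\subset(\mathbb Z^r)^N$.

i) *Encoder:* Agent $i$ writes each coordinate of $y_i$ modulo $q^\ell$ in base $q$, obtaining $r\ell$ symbols of $\mathbb F_q$. There follow $K$ rounds of $D$ slots. In each round, channel $e$ carries $\lfloor b_eD/\log q\rfloor$ prescribed linear combinations of its sender's own and previously received symbols.

ii) *Decoder:* Each agent selects the first $y\in\mathcal Y$ consistent with all the symbols it holds. If there is none, it selects the first element of $\mathcal Y$.

*3) State Update Step:* Using an integer $0\le h_0<h$ and a table $\hat z$ from $\mathcal Y$ to dyadic vectors, each agent sets

$$x^+=x-\varepsilon\hat z(y),\qquad\varepsilon^+=2^{h_0-h}\varepsilon.\tag{5}$$

A choice of all these parameters is a *scheme*, and its *rate* is $(h-h_0)/(KD)$. Every scheme has a finite description, so there are countably many.

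### B. Distributed Search for Parameters

A suitable slice and scheme depend on the unknown costs. The next lemma shows that finding them does not reduce the exponent.

*Lemma 2:* Let $\mathcal A_1,\mathcal A_2,\dots$ be deterministic algorithms and let $R>0$. There is a deterministic algorithm $\mathcal A$ with $R(\mathcal A,\mathbf f)\ge R$ whenever $\mathbf f$ satisfies Assumption 1 and $R(\mathcal A_j,\mathbf f)>R$ for some $j$.

*Proof:* Enumerate the pairs $(j,C)$ of positive integers. To try a pair, the agents start $\mathcal A_j$, run it in the slots whose index is not a perfect square, and use its outputs. Let $x_i[k]$ be its output after $k$ of its own slots, and put $\varepsilon_k=C2^{-Rk}$.

The square slots are used for successive audits. Audit $s$ begins after audit $s-1$ has ended and the candidate has run for $s$ slots. Each agent floods self-delimiting rational approximations, with error at most $1/s$, of three things:

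- the vectors $x_i[0],\dots,x_i[s]$;
- the values of $f_i$ at the first $s$ points of an enumeration of $\mathbb Q^n$;
- the number $l_i[s]=\min\{f_i(x):\|x-x_i[s]\|\le\varepsilon_s\}$.

The pair is rejected if these approximations and their error bounds imply either

$$\|x_i[k]-x_{i'}[k']\|>\varepsilon_k+\varepsilon_{k'}\quad\text{or}\quad f(y)<\sum_il_i[s]\tag{6}$$

for some listed indices or point. All agents have the same audit data, so they move to the next pair simultaneously.

If some $x^*\in X^*$ satisfies $\|x_i[k]-x^*\|\le\varepsilon_k$ for all $i,k$, neither inequality can hold. Such a pair exists by hypothesis, so the search stops at some pair.

For that pair, the first inequality in (6) never holds, since a sufficiently late audit would detect it. The sequences $x_i[k]$ therefore have a common limit $\bar x$, and $\|x_i[k]-\bar x\|\le\varepsilon_k$. By continuity, $l_i[s]\to f_i(\bar x)$. Hence a rational $y$ with $f(y)<f(\bar x)$ would also be detected, and so $\bar x\in X^*$. By time $t$, the final candidate has run for $t-O(\sqrt t)$ slots. ∎

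### C. Convergence Analysis

**Theorem 1:** Fix the network and $n$, and consider problems satisfying Assumptions 1 and 2.

i) For each $R>0$, one deterministic algorithm has exponent at least $R$ on every such problem with $E(\mathbf f)>R$.

ii) One randomized algorithm, using private coins, has exponent at least $E(\mathbf f)$ almost surely on every such problem.

Neither algorithm is given $\mu$, $r$, $\rho$, a Lipschitz constant, or a bound on a solution.

The proof uses two lemmas, proved in Appendices B and C. Fix an admissible slice with $r\ge1$, and let $P_i$ be the orthogonal projector of $\mathbb R^r$ onto $V_i$. The first lemma says that (4) measures the component of the current error in $V_i$, without communication.

*Lemma 3:* For every $\eta>0$, there are $a$, rational vectors $\lambda_i$, and $\bar\varepsilon>0$ such that

$$\|p_i-P_iz\|\le\eta\qquad(i\in\mathcal V)$$

whenever $x=x^*+\varepsilon z$, $\|z\|\le1$, and $0<\varepsilon\le\bar\varepsilon$.

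The second says that the measurements can be shared at the cut rate, with no decoding error. Put $w=1+\sqrt r$. Let $\mathcal Y_h$ be the set of $y\in(\mathbb Z^r)^N$ for which some $z$ satisfies

$$\|z\|\le1,\qquad\|y_i-2^hP_iz\|\le w\quad(i\in\mathcal V).\tag{7}$$

*Lemma 4:* Let $0<R'<E(\mathbf f)$. There are $q$ and $D$ such that, for all large $K$ and $h=\lfloor R'KD\rfloor$, some linear code of the form in Section III-A lets every agent recover every $y\in\mathcal Y_h$.

*Proposition 1:* For every $0<R<E(\mathbf f)$, there are a scheme of rate greater than $R$ and $\bar\varepsilon>0$ with the following property. If the agents share $x$ and $\|x-x^*\|\le\varepsilon\le\bar\varepsilon$, then they share $x^+$ and $\|x^+-x^*\|\le\varepsilon^+$.

*Proof:* Since $\sum_iV_i=\mathbb R^r$, there is $H$ such that $\|u\|\le H\max_i\|P_iu\|$ for all $u$. Choose $h_0$ with $2^{h_0}\ge2wH+1$. Take $R<R'<E(\mathbf f)$ and a code from Lemma 4, with $K$ so large that $(h-h_0)/(KD)>R$.

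Set $\mathcal Y=\mathcal Y_h$. For each $y\in\mathcal Y$, choose a solution $z(y)$ of (7) and a dyadic $\hat z(y)$ within $2^{-h}$ of it. Apply Lemma 3 with $\eta=2^{-h}$.

The measured tuple $y$ now satisfies (7) with $z=(x-x^*)/\varepsilon$, so all agents decode it. Both $z$ and $z(y)$ satisfy (7), which gives $\|z-z(y)\|\le2wH2^{-h}$. Therefore

$$\|x^+-x^*\|=\varepsilon\|z-\hat z(y)\|\le2^{h_0-h}\varepsilon.\qquad∎$$

*Proof of Theorem 1:* For i), apply Lemma 2 to the following countable family. It contains the algorithms that iterate a scheme on a slice from a rational center and radius, and the algorithms with a constant rational output. If $r=0$, a constant algorithm outputs a minimizer. If $r\ge1$, Lemma 1 and Proposition 1 give a member of the family with exponent greater than $R$. Part ii) is proved in Appendix D. ∎

### D. Bandwidth Analysis

An algorithm may have the solution of one particular problem built in. A converse must therefore concern a family of problems. We use the following counting argument.

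*Lemma 5:* Let $S$ be a coalition, $x_0\in\mathbb R^n$, and $W$ a subspace of dimension $d\ge1$ with orthogonal projector $P_W$. Let $\mathbf f^\theta$ be problems indexed by an open ball of $W$. Suppose that the costs in $S$ do not depend on $\theta$, and that $P_W(x-x_0)=\theta$ for every minimizer $x$ of $\mathbf f^\theta$. Then, for every algorithm and almost every $\theta$,

$$R(\mathcal A,\mathbf f^\theta)\le c(S)/d\quad\text{almost surely}.$$

*Proof:* Fix all coins and an agent $i\in S$. Its estimate after $k$ slots is determined by the $c(S)k$ bits that have entered $S$. It thus takes at most $2^{c(S)k}$ values as $\theta$ varies.

Let $R>c(S)/d$ be rational. If the exponent exceeds $R$, then for all large $k$, $\theta$ lies within $2^{-Rk}$ of one of the possible points $P_W(x_i(k)-x_0)$. These balls have total volume $O(2^{(c(S)-Rd)k})$, which tends to zero. Such $\theta$ therefore form a null set. Take the union over $R$ and apply Fubini's theorem. ∎

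**Theorem 2:** Let $\mathbf f$ satisfy Assumptions 1 and 2, and let $\mathcal A$ be any deterministic or randomized algorithm. There are problems $\mathbf f'$, arbitrarily close to $\mathbf f$ uniformly on any given compact set, that satisfy the same assumptions with the same $r$ and $\rho$ and have

$$R(\mathcal A,\mathbf f')\le E(\mathbf f')=E(\mathbf f)\quad\text{almost surely}.$$

*Proof:* We may assume $E(\mathbf f)<\infty$. Work in $\mathbb R^n$, let $S$ attain the minimum in (3), and set

$$W=U^\perp\cap\Big(\sum_{i\in S}V_i\Big)^\perp.\tag{8}$$

By Lemma 1, $\dim W=\delta(S)$. Fix $x^*\in\operatorname{ri}X^*$ and $\eta>0$, and define

$$\phi_i(x)=f_i(x^*)+\max_{g\in\partial f_i(x^*)}g^T(x-x^*),\qquad\tilde f_i=\max\{f_i-\eta,\phi_i\}.$$

Then $f_i-\eta\le\tilde f_i\le f_i$, and $\tilde f_i=\phi_i$ near $x^*$. For small $\theta\in W$, put $f_i^\theta=\tilde f_i$ if $i\in S$, and $f_i^\theta=\tilde f_i(\cdot-\theta)$ otherwise.

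For $i\in S$ we have $\theta\perp V_i$, so $\phi_i$ and $\phi_i(\cdot-\theta)$ differ by a constant. Consequently, for some constant $C_\theta$,

$$\sum_if_i^\theta(x)\ge C_\theta+f'(x^*;x-x^*-\theta),$$

with equality near $x^*+\theta$. The directional derivative $f'(x^*;u)$ vanishes on $U$ and is at least $\mu\operatorname{dist}(u,U)$.

The new solution set thus lies in $x^*+\theta+U$ and contains a relative neighborhood of $x^*+\theta$. Assumption 2 holds with the same $\mu$, and $\partial f_i^\theta(x^*+\theta)=\partial f_i(x^*)$ for every $i$. Lemma 5 applies with $x_0=x^*$, and both $\eta$ and $\theta$ can be arbitrarily small. ∎

Suppose that every agent broadcasts $B$ bits per second to its neighbors, as in [1]. Let $\mathcal N(S)$ be the set of agents outside $S$ that are heard in $S$. Theorems 1 and 2 show that the threshold for the rate $\gamma^{-t}$, over problems with given $r$ and $\rho$, is

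$$B_{\min}(\gamma)=\log\gamma\cdot\max_S\frac{r-\rho(S)}{|\mathcal N(S)|}.\tag{9}$$

Every larger bandwidth suffices, and no smaller positive bandwidth does.

We next turn to smooth costs. Write $X_i=\arg\min f_i$.

**Theorem 3:** Consider problems satisfying Assumptions 1 and 3 with $\bigcap_iX_i\ne\emptyset$. Define $\rho$ and $E$ by (3) with $V_i=\operatorname{span}N_{X_i}(x^*)$, $x^*\in\operatorname{ri}X^*$.

i) Both conclusions of Theorem 1 hold for this class, without knowledge of $m$ or $\kappa$.

ii) For every $\mathbf f$ in the class and every algorithm, some problem in the class with the same $r$ and $\rho$, and with compact sets $X_i$, has exponent at most $E(\mathbf f)$ almost surely.

In particular, (9) is the threshold for this class as well.

*Proof:* i) Here $X^*=\bigcap_iX_i$. Agent $i$ can form the convex function $d_i=\operatorname{dist}(\cdot,X_i)$ from its own cost. Since $\|\nabla f_i\|\le md_i$, Assumption 3 gives

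$$\sum_id_i(x)\ge(\kappa m)^{-1}\operatorname{dist}(x,\operatorname{aff}X^*)$$

near $x^*$. Along each ray from $x^*$, the left side is convex, the right side is linear, and both start at zero. The inequality therefore holds everywhere.

Thus $(d_1,\dots,d_N)$ satisfies Assumptions 1 and 2 and has solution set $X^*$. Moreover, $\partial d_i(x^*)$ is the intersection of $N_{X_i}(x^*)$ with the unit ball. Apply Theorem 1 to this problem.

ii) Assume $E(\mathbf f)<\infty$ and take $S,W$ as in (8). For small $\theta\in W$, set

$$X_i^\theta=(\theta+V_i^\perp)\cap[-1,1]^n,\qquad f_i^\theta=\tfrac12\operatorname{dist}(\cdot,X_i^\theta)^2.$$

For $i\in S$, these do not depend on $\theta$. The solution set is $(\theta+U)\cap[-1,1]^n$. The point $\theta$ is in its relative interior, and $N_{X_i^\theta}(\theta)=V_i$.

The gradients are Lipschitz and piecewise affine. By Robinson's theorem [23], a piecewise affine map $G$ with a zero satisfies $\operatorname{dist}(x,G^{-1}(0))\le C\|G(x)\|$ whenever $\|G(x)\|$ is sufficiently small. This gives Assumption 3, and also the subregularity of the primal-dual map required in [1]. Apply Lemma 5 with $x_0=0$. ∎

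Finally, we drop the shared minimizer. Fix the network and constants $m,\kappa$ with $\kappa Nm>1$. Let $\mathcal P(n,r)$ consist of the problems on $\mathbb R^n$ of codimension $r$ that satisfy Assumptions 1 and 3 with Lipschitz constant $m$ and some modulus strictly below $\kappa$. Define

$$\Gamma(n,r)=\sup_{\mathcal A\text{ deterministic}}\ \inf_{\mathbf f\in\mathcal P(n,r)}R(\mathcal A,\mathbf f).$$

**Theorem 4:** There is $\beta>0$, depending only on $N$, $T$, and $\kappa m$, such that for all $1\le r\le n$,

$$\frac{\beta}{r}\le\Gamma(n,r)=\Gamma(r,r)\le\frac{c_{\min}}r.$$

*Proof:* Adding $n-r$ variables on which the costs do not depend gives $\Gamma(n,r)\le\Gamma(r,r)$.

For the reverse inequality, let $\mathcal A_0$ have exponent greater than $R>0$ throughout $\mathcal P(r,r)$. Consider the maps $u\mapsto x_0+Qu$, where $x_0\in\mathbb Q^n$ and $Q$ ranges over a countable dense set of $n\times r$ matrices with orthonormal columns. Each map gives a candidate algorithm: run $\mathcal A_0$ on the costs $f_i(x_0+Qu)$ and map its outputs back. By Lemma 2, it suffices to show that one of these restrictions belongs to $\mathcal P(r,r)$ and has optimal value $f^*$.

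Let $\mathbf f\in\mathcal P(n,r)$ have modulus $\kappa_0<\kappa$, and let $P$ be the projector onto $U^\perp$. For small $\eta>0$, choose $Q$ with $\|QQ^T-P\|\le\eta$. If $x_0$ is close enough to a point of $\operatorname{ri}X^*$, the image of the map meets $\operatorname{aff}X^*$ in exactly one point $x^*$, and $x^*\in\operatorname{ri}X^*$.

Choose $s>0$ such that $x^*+su\in X^*$ for every $u\in U$ with $\|u\|\le1$. Convexity gives $\nabla f(x)^T(x^*+su-x)\le0$, and hence

$$s\|(I-P)\nabla f(x)\|\le\|\nabla f(x)\|\,\|x-x^*\|.$$

For $x$ in the image and near $x^*$, it follows that

$$\|Q^T\nabla f(x)\|\ge(1-2\eta)\|\nabla f(x)\|\ge\frac{(1-2\eta)(1-\eta)}{\kappa_0}\|x-x^*\|.$$

The restricted modulus is below $\kappa$ for small $\eta$. This proves $\Gamma(n,r)=\Gamma(r,r)$.

For the upper bound, take $S$ with $c(S)=c_{\min}$ and $\theta\in\mathbb R^r$. Let $f_i^\theta(x)=\frac m2\|x-\theta_i\|^2$, with $\theta_i=0$ in $S$ and $\theta_i=N\theta/(N-|S|)$ outside $S$. The minimizer is $\theta$ and the modulus is $1/(Nm)<\kappa$, so Lemma 5 applies.

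For the lower bound, we use quantized gradient descent in $\mathbb R^r$, as in [3]. Put $\omega=(1-(\kappa Nm)^{-2})^{1/2}$. Near the minimizer, cocoercivity gives

$$\|x-\nabla f(x)/(Nm)-x^*\|^2\le\|x-x^*\|^2-\frac{\|\nabla f(x)\|^2}{(Nm)^2}\le\omega^2\|x-x^*\|^2.$$

Suppose the agents share $x,g_1,\dots,g_N$ and a small $\varepsilon$ such that

$$\|x-x^*\|\le\varepsilon,\qquad\|g_i-\nabla f_i(x)\|\le m(1-\omega)\varepsilon/2.\tag{10}$$

Set $x^+=x-\sum_ig_i/(Nm)$ and $\varepsilon^+=(1+\omega)\varepsilon/2$. Then $\|x^+-x^*\|\le\varepsilon^+$ and $\|\nabla f_i(x^+)-g_i\|\le3m\varepsilon$. A ball of radius $3m\varepsilon$ has an $m(1-\omega)\varepsilon/4$-net of at most $(1+24/(1-\omega))^r$ points. Flooding one net index per agent therefore restores (10) in $O(r)$ slots. Rational initial data satisfying (10) exist, and Lemma 2 removes the need to know them. ∎

*Remark 1:* Formula (3) always gives $E(\mathbf f)\ge c_{\min}/n$. The quadratic family above shows that no algorithm guarantees a larger exponent than $c_{\min}/n$ for averaging vectors in $\mathbb R^n$. Asymptotically, then, no sharp convex problem needs more bandwidth than averaging, however nonsmooth or ill conditioned it is.

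## IV. EXAMPLE

Consider the ring of twelve agents used in [1], each broadcasting $B$ bits per second. Here $c(S)\ge2B$ for $|S|\le10$, with equality for singletons, and $c(S)=B$ for $|S|=11$. Give agent $i$ one equation, $f_i(x)=\frac12(a_i^Tx-b_i)^2$.

i) Suppose $n\ge12$ and the $a_i$ are linearly independent. Theorem 3 applies with $r=12$ and $\rho(S)=|S|$. Hence $E=2B/11$ and $B_{\min}=5.5\log\gamma$, for every such $n$.

ii) Suppose $n=2$, the equations are consistent, and the $a_i$ are pairwise independent. Only singletons have $\delta(S)>0$, so $E=2B$. Averaging in $\mathbb R^2$ on the same ring has worst-case exponent at most $B/2$.

For a nonsmooth example, consider least absolute deviations with a unique minimizer at which exactly $n$ residuals vanish. Suppose their rows are linearly independent, and let agent $i$ own $n_i$ of them. Then $\delta(S)=\sum_{i\notin S}n_i$. On a complete broadcast network,

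$$E=\min_S\frac{B(N-|S|)}{\sum_{i\notin S}n_i}=\frac B{\max_in_i}.$$

If no agent owns more than one of these rows, one broadcast bit per agent asymptotically yields one bit of accuracy in all $n$ coordinates. This is $n$ times the upper bound for averaging on that network.

## V. CONCLUSION

For sharp convex problems, and for smooth metrically subregular problems with a shared minimizer, the optimal linear rate is determined by a cut condition. Each coalition must receive $r-\rho(S)$ bits per bit of accuracy, and these requirements can be met simultaneously on every strongly connected network. For general smooth metrically subregular problems, the ambient dimension can be replaced exactly by the codimension of the solution set. This note does not determine the constant in that case, and it does not provide computationally efficient codes or bounds on the parameter search.

## APPENDIX

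### A. Proof of Lemma 1

On $X^*$, the function $f_i=f^*-\sum_{j\ne i}f_j$ is both convex and concave, hence affine. Let $x^*\in\operatorname{ri}X^*$ and $g\in\partial f_i(x^*)$. The function $f_i(x)-g^Tx$ is minimized at $x^*$ and is affine on $X^*$, so it is constant on $X^*$.

It follows that $g\in\partial f_i(x)$ for all $x\in X^*$, which proves independence of $x^*$. It also follows that differences of such subgradients are orthogonal to $U$, so $V_i\subseteq U^\perp$. By Assumption 2, $\partial f(x^*)=\sum_i\partial f_i(x^*)$ contains the ball of radius $\mu$ in $U^\perp$. Hence $\sum_iV_i=U^\perp$.

Choose $J$ so that $x\mapsto x_J$ is bijective from $U$ to $\mathbb R^J$. The image of $\operatorname{ri}X^*$ is nonempty and open, so it contains a rational point. This gives an admissible slice.

For any admissible slice, let $\Pi$ be the projection onto its free coordinates. The restricted subdifferentials are $\Pi\partial f_i(x^*)$. If $g\in U^\perp$ and $\Pi g=0$, then $g_J^Tu_J=0$ for all $u\in U$, so $g=0$. Thus $\Pi$ is a bijection from $U^\perp$ to $\mathbb R^r$, and it preserves the dimensions of all sums of the $V_i$. ∎

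### B. Proof of Lemma 3

Choose $g_i\in\operatorname{ri}\partial f_i(x^*)$ and set $G_i=\partial f_i(x^*)-g_i\subset V_i$. Take $a$ so large that each $aG_i$ contains the unit ball of $V_i$. Fix $i$ and define

$$\psi_\varepsilon(u)=\frac{f_i(x^*+\varepsilon u)-f_i(x^*)}\varepsilon-g_i^Tu,\qquad\psi_0(u)=\max_{g\in G_i}g^Tu.$$

As $\varepsilon\downarrow0$, $\psi_\varepsilon$ decreases to $\psi_0$. By Dini's theorem, the convergence is uniform on the unit ball.

Let $u_\varepsilon=\operatorname{prox}_{a\psi_\varepsilon}(z)$ for $\varepsilon\ge0$. These proximal maps are nonexpansive and fix zero, so $\|u_\varepsilon\|\le1$. Adding the strong convexity inequalities for the two minimizations gives

$$\|u_\varepsilon-u_0\|^2\le a\max_{\|u\|\le1}\big(\psi_\varepsilon(u)-\psi_0(u)\big).$$

The right side is independent of $z$ and tends to zero. By Moreau's decomposition, $z-u_0$ is the projection of $z$ onto $aG_i$. This projection is $P_iz$, because $P_iz\in aG_i\subset V_i$.

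With $\lambda_i=g_i$, a change of variables shows that the proximal point in (4) is $x^*+\varepsilon u_\varepsilon$. Hence $p_i=z-u_\varepsilon$, which is within $\eta/2$ of $P_iz$ for all small $\varepsilon$. Replacing $g_i$ by $\lambda_i$ changes $p_i$ by at most $a\|\lambda_i-g_i\|$. Choose rational $\lambda_i$ within $\eta/(2a)$ of $g_i$. ∎

### C. Proof of Lemma 4

Since $R'<E(\mathbf f)$ and every $c(S)$ is positive, there is $\sigma>0$ such that

$$c(S)\ge R'\delta(S)+3\sigma\quad\text{for all coalitions }S.$$

Choose a prime $q$ with $rNR'\le\sigma\log q$, and then $D$ with $|\mathcal E|\log q\le\sigma D$. Let $\ell$ be the least integer with $q^\ell>2(2^h+w)$. Distinct values of $y_i$ occurring in $\mathcal Y_h$ then have distinct digit vectors. Below, constants $C$ do not depend on $K$.

The code is linear. It therefore suffices that, when the input is the digitwise difference of two distinct members of $\mathcal Y_h$, every agent ends with a nonzero symbol.

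*Step 1: Counting differences.* Let $y,y'\in\mathcal Y_h$ agree on a coalition $S$, and let $z,z'$ be corresponding solutions of (7). The vector $u=2^h(z-z')$ satisfies

$$\|u\|\le2^{h+1},\qquad\|y_i-y_i'-P_iu\|\le2w\quad(i\in\mathcal V).$$

In particular, $\|P_iu\|\le2w$ for $i\in S$. So $u$ is within a constant distance of $\bigcap_{i\in S}\ker P_i$, a subspace of dimension $\delta(S)$. The possible vectors $u$ are covered by $C2^{h\delta(S)}$ unit balls. Each ball allows only boundedly many integer tuples $y-y'$.

Given the difference of two integers, their digitwise difference modulo $q$ is determined by at most $\ell$ carry bits. Also,

$$rN\ell\le rNh/\log q+C\le\sigma KD+C.$$

The number of digitwise differences that vanish on $S$ is therefore at most

$$C\,2^{KD(R'\delta(S)+\sigma)}.\tag{11}$$

*Step 2: Propagating one difference.* Choose all coding coefficients independently and uniformly in $\mathbb F_q$. Fix a nonzero digitwise difference, and let $S$ be the set of agents at which it vanishes. If $S$ is empty, every agent already has a nonzero symbol. Otherwise $S$ is a coalition.

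Let $S_k$ be the set of agents that hold only zeros after round $k$. These sets decrease from $S_0=S$. Given the first $k$ rounds, the symbols next sent by agents outside $S_k$ are independent and uniform. If $S_k\ne\emptyset$, the conditional probability that $S_{k+1}=S_k$ is thus at most

$$2^{-Dc(S_k)+|\mathcal E|\log q}\le2^{-D(R'\delta(S)+2\sigma)},$$

where we used $\delta(S_k)\ge\delta(S)$. The set shrinks in at most $N$ rounds. A union bound over the choices of $N$ exceptional rounds gives

$$\Pr(S_K\ne\emptyset)\le K^N2^{-(K-N)D(R'\delta(S)+2\sigma)}.\tag{12}$$

*Step 3: Fixing the code.* Multiply (11) by (12) and sum over coalitions. The probability that some agent fails to distinguish some pair is at most $CK^N2^{-\sigma KD}$. This is less than one for large $K$, so a suitable fixed code exists. ∎

### D. Proof of Theorem 1 ii)

*Step 1: Finding a slice.* In the square slots, the agents flood the values of their costs at more and more rational points, with precision increasing without bound at each point.

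For a slice $(J,v)$ and positive integers $M,\Lambda$, let $\Omega(J,v,M,\Lambda)$ be the set of convex problems with the following properties.

- Each $f_i$ is $\Lambda$-Lipschitz on the ball of radius $4M$ about zero.
- Some minimizer $x^*$ has $\|x^*\|\le M$ and $x_J^*=v$, and $f(x)\ge f(x^*)+\|x-x^*\|/M$ on the slice.
- For each $j\in J$ and each sign, some minimizer of norm at most $M$ has $x_J=v\pm e_j/M$, where $e_j$ is the $j$th coordinate vector.

By Assumption 2 and Lemma 1, one of these sets contains the true problem. For finite convex functions with a finite convex limit, convergence on $\mathbb Q^n$ implies locally uniform convergence [21, Theorem 10.8]. Since the listed minimizers are bounded, each $\Omega$ is closed under this convergence. A set that excludes the true problem therefore eventually contains no problem consistent with the flooded data.

The agents use the first set, in a fixed enumeration, that has not been excluded in this way. They restart Step 3 whenever this choice changes. The choice eventually stays at a set containing the true problem.

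Its slice is admissible. Indeed, the third property puts $v$ in the interior of the projection of $X^*$, so $v$ is the image of a point of $\operatorname{ri}X^*$ [21, Theorem 6.6]. By the second property, that point is $x^*$ and is the only minimizer on the slice. The projection is thus injective on $U$, and it is onto by the third property.

If the slice is a point, the agents output it. Otherwise they use its free coordinates and perform the following steps in the nonsquare slots.

*Step 2: Testing a ball.* The centers used in epoch $k$ below will be dyadic, with length bounded by a fixed polynomial in $k$. Fingerprinting modulo a random prime checks that the agents' centers agree, using $O(\log k)$ flooded bits [24]. It never rejects equal centers, and it accepts unequal ones with probability at most $(k+1)^{-2}$.

To test $(x,\varepsilon)$ with $\varepsilon\le M$, the agents check agreement and $\|x\|\le2M$. They then estimate

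$$\Delta=\min_{\|u\|=1}\frac{f(x+\varepsilon u)-f(x)}\varepsilon$$

within $1/(4M)$. By the Lipschitz bound, this takes a constant number of bits: each agent floods its rounded difference quotients on a fixed net of the unit sphere. The pair is accepted if both checks pass and the estimate is at least $1/(2M)$.

Suppose the fingerprint is correct. Acceptance implies $\Delta>0$, and convexity then gives $\|x-x^*\|\le\varepsilon$. Conversely, fix a power of two $\alpha\le1/(8N\Lambda M)$. If the centers agree and $\|x-x^*\|\le\alpha\varepsilon$, then $\Delta\ge1/M-2N\Lambda\alpha\ge3/(4M)$, and the pair is accepted.

*Step 3: Choosing schemes.* Enumerate the schemes as $s=1,2,\dots$. Let $L_s\ge1$ bound the stage length of scheme $s$, its parameter $h$, and the bit lengths in its table. Let $F_s$ count its failures so far. Scheme $s$ is *eligible* in epoch $k$ if

$$2^sL_s(F_s+1)\le\sqrt k.\tag{13}$$

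Start from $(x,\varepsilon)=(0,M)$, and always output the current center. Epoch $k$ consists of three actions.

1. If $\varepsilon<M$, test the current pair again. On rejection, return to $(0,M)$.
2. Test $(x+\varepsilon u,\varepsilon/2)$ for $u$ in a fixed finite dyadic $\alpha/2$-net of the unit ball. Adopt the first accepted pair, if there is one.
3. If some scheme is eligible, take the first eligible scheme of greatest rate. Run it on a copy of the current pair for as many stages as fit in $k$ slots, obtaining $(x',\varepsilon')$. Adopt $(x',\varepsilon'/\alpha)$ if its radius is below $\varepsilon$ and it passes the test. Otherwise record a failure of that scheme.

All decisions depend only on flooded data and common counters, so the agents always agree on the radius and the scheme. Condition (13) gives the polynomial bound on the lengths of the centers.

*Step 4: The exponent.* Each epoch has boundedly many tests. By the Borel–Cantelli lemma, almost surely only finitely many fingerprints err. After the last error and the next action 1, the centers agree and $\|x-x^*\|\le\varepsilon$ forever. An accepted pair is accepted again, so there are no further returns to $(0,M)$. Action 2 then halves the radius in every epoch.

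Fix $0<R<E(\mathbf f)$ and take the scheme of Proposition 1. In all sufficiently late epochs, it succeeds whenever it is run. Its failure count is therefore bounded, and it is eventually always eligible. From then on, every chosen scheme has rate greater than $R$ and stage length at most $\sqrt k$. Each successful epoch $k$ increases $\log(1/\varepsilon)$ by at least $R(k-\sqrt k)-\log(1/\alpha)$.

By (13), at most $\sum_s2^{-s}\sqrt k=\sqrt k$ of the first $k$ epochs end in failure. After epoch $k$ we thus have

$$\log(1/\varepsilon)\ge Rk^2/2-o(k^2).$$

The elapsed time, including tests and square slots, is at most $k^2/2+o(k^2)$. The exponent is at least $R$. This holds for all $R<E(\mathbf f)$ on the same event of probability one. ∎
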